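# Sharp bounds on group manipulation for budget balanced inter-area reserve exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least core selecting payments for inter-area reserve exchange limit the utility of a manipulating coalition to its VCG utility plus an error, which is a worst case over all admissible bids. We derive individually rational and strongly budget balanced payments under which this error is at most a fixed fraction of the stand-alone value of the other areas, and at most twice the least core value. If the regulatory constraints act on each link separately, the error is also at most twice the stake of the other areas in the links leaving the coalition. The fraction is optimal in every market, and neither factor of two can be lowered uniformly over markets.

## 1. Introduction

Exchanging reserves across borders takes transmission capacity away from the day-ahead energy market. The share withdrawn from a tie-line affects the areas at both of its ends, and an area's valuations of its different tie-lines interact. A market for these shares has to finance itself and keep every area willing to participate. It should also limit what a group of areas can obtain by coordinating its bids. Exact incentive compatibility conflicts with efficiency and budget balance [1], so the question is how small the violation can be made.

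Karaca, Delikaraoglou and Kamgarpour [2] formulated such a market and proposed payments selected from the least core [3]. Their main theorem extends a result of Day and Milgrom [4]. It states that these payments are individually rational, and that a coalition obtains at most $\bar\epsilon$ more than it would as a single truthful bidder in the Vickrey–Clarke–Groves (VCG) mechanism. Here $\bar\epsilon$ bounds the least core value over all admissible bid profiles. If bids can be scaled freely and some profile has an empty core, then $\bar\epsilon=\infty$. Even for bids with a fixed Lipschitz constant, $\bar\epsilon$ can grow linearly with the number of areas, and the same bound is applied to every coalition, however small.

Other relaxations of the core have been studied through the cost of stability. The works [5, 6] compare the smallest stabilizing subsidy with the least core value. For superadditive games on a network, the core is nonempty on trees [7], and the multiplicative relaxation needed in general is bounded in terms of the treewidth [8] or the thicket number [9]. These results bound the violation of a core constraint by a global quantity or by a fraction of the coalition's entire value. Closer in spirit to our boundary estimate, Elliott and Golub [10] use the weight of a cut to bound the outside payments that stabilize one given split of a concave public goods economy. Yenmez [11] determines the outside budget needed for exact incentive compatibility in buyer–seller networks. Our setting has no outside funds and no concavity, and one payment vector has to serve all coalitions.

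This paper makes three contributions, all for the efficient allocation rule. First, we give a payment rule that replaces $\bar\epsilon$ by the minimum of three terms. The first two do not depend on the bids of the manipulating coalition, and the third is at most twice the least core value of the submitted profile. The second term requires link-wise regulatory constraints. When the other areas have $L$-Lipschitz bids, it is at most $2L$ per link leaving the coalition, whatever the size of the network. Second, we prove that the coefficient of the first term is optimal in every market, and that the two factors of two are optimal across markets. Third, we show that no least core selecting rule has either of the first two guarantees in general, so leaving the least core is necessary.

## 2. Market-based approach

### 2.1. Market framework

We use the model of [2]. Areas and links form a finite connected simple graph $(A,E)$. For $T\subseteq A$, let $E_T$ be the set of links with exactly one end in $T$, and $E^T$ the set of links with both ends in $T$. We write $E_a=E_{\{a\}}$. An allocation $\chi$ is chosen from a regulatory set $\mathbb S\subseteq[0,1]^E$ containing the default $\chi'$. We call $(A,E,\mathbb S,\chi')$ a *market*. It is *link-wise* if $\mathbb S=\prod_{e\in E}\mathbb S_e$.

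A bid $b_a$ is a bounded function of $\chi_{E_a}$ on a declared domain that contains the default, where it equals zero. We set it to $-\infty$ outside this domain. True valuations $v_a$ have the same form. We write $b_a(\chi)$ for $b_a(\chi_{E_a})$, $b_T=\sum_{a\in T}b_a$, and $x(T)=\sum_{a\in T}x_a$ for a vector $x$. For a profile $\mathcal B=\{b_a\}_{a\in A}$, the value of a coalition is

$$
V(\mathcal B_T)=\max\{b_T(\chi)\mid \chi\in\mathbb S,\ \chi_e=\chi'_e\ \ \forall e\notin E^T\}. \tag{1}
$$

As in [2], profiles are assumed to attain these maxima. When the profile is fixed, we write $V(T)$. This function is nondecreasing, and it vanishes on the empty set and on singletons.

The market implements a maximizer $\chi^*$ for $T=A$ and charges payments $p_a$. The true and revealed utilities are $u_a=v_a(\chi^*)-p_a$ and $\bar u_a=b_a(\chi^*)-p_a$. Choosing $\bar u$ therefore determines the payments. A payment rule is *individually rational* if $\bar u\ge0$. It is *strongly budget balanced* if $p(A)=0$, that is, $\bar u(A)=V(A)$.

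For $y\in\mathbb R^A$, define the maximum excess and the least core value by

$$
m(y)=\max_{T\subseteq A}\{V(T)-y(T)\}\ge 0,\qquad \epsilon^*(\mathcal B)=\min\{m(y)\mid y(A)=V(A)\}.
$$

The minimizers form the *least core*.

**Definition 1 (Manipulation premium).** Let a coalition $S$ have true valuations $\mathcal V_S$, and let $\mathcal B_{-S}$ denote the bids of $A\setminus S$. The premium of $S$ at the profile $\mathcal B$ is

$$
\Pi_S=\sum_{a\in S}u_a(\mathcal B)-\big[V(\mathcal V_S\cup\mathcal B_{-S})-V(\mathcal B_{-S})\big].
$$

The bracket is the VCG utility of $S$ as one truthful bidder that optimizes its internal links. (The merged bid in [2] is written with a minimum over these links. Its proof needs the maximum, and we read it that way.)

In this notation, [2, Theorem 1] has two parts. Least core selecting rules satisfy $\Pi_S\le\bar\epsilon$ whenever $\epsilon^*\le\bar\epsilon$ on all admissible profiles. Moreover, the least core of every profile is contained in $\mathbb R^A_+$. We will use the second part, which builds on [3].

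Our bounds involve two quantities.

**Definition 2 (Instability ratio).** The instability ratio $\gamma$ of a market is the supremum of $\epsilon^*(\mathcal B)/V(\mathcal B)$ over all profiles with $V(\mathcal B)>0$. It is zero if there is no such profile.

Dividing $V(A)$ equally shows that $\gamma\le1-1/|A|<1$.

**Definition 3 (Stake).** Consider a link-wise market, a link $e\in E_a$, and $s,t\in\mathbb S_e$. Let $d_{a,e}(s,t)$ be the supremum of $|b_a(\chi)-b_a(\tilde\chi)|$ over all $\chi,\tilde\chi\in\mathbb S$ that agree outside $e$ and have $\chi_e=s$, $\tilde\chi_e=t$. The difference counts as $0$ if both values are $-\infty$, and as $\infty$ if exactly one is. The stake of $a$ in $e$, and the stake of a set $T$ in its boundary, are

$$
\sigma_{a,e}=\tfrac12\sup_{s,t\in\mathbb S_e}\{d_{a,e}(\chi'_e,s)+d_{a,e}(s,t)+d_{a,e}(t,\chi'_e)\},\qquad
\sigma(T)=\sum_{a\in T}\ \sum_{e\in E_a\cap E_T}\sigma_{a,e}.
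$$

If the market is not link-wise, we set $\sigma\equiv\infty$.

The number $\sigma(T)$ depends only on the bids of $T$. If $b_a$ is finite on $\mathbb S$ and $L$-Lipschitz in $\chi_e$, then $\sigma_{a,e}\le L$, because the pairwise distances of three points in $[0,1]$ sum to at most two. Continuity is not needed for a finite stake: if changing $\chi_e$ alters $b_a$ by at most $\omega$, then $\sigma_{a,e}\le 3\omega/2$. If $\mathbb S_e=\{0,1\}$, then $\sigma_{a,e}=d_{a,e}(0,1)$.

### 2.2. Our proposal for the payment rule

Given the bids, compute $\epsilon^*=\epsilon^*(\mathcal B)$ and solve the linear program

$$
\begin{aligned}
\min_{g\ge0,\ \bar u}\ \ g\quad \text{s.t.}\quad&\bar u(A)=V(A),\\
&V(T)-\bar u(T)\le\min\{gV(T),\ 2\sigma(T),\ (1+g)\epsilon^*\},\quad\forall T\subseteq A.
\end{aligned}\tag{2}
$$

The *localized payment rule* charges $p_a=b_a(\chi^*)-\bar u_a$, where $\bar u$ is any optimal solution. Running it does not require knowledge of $\gamma$. It selects from the core whenever the core is nonempty.

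**Theorem 1.** *For every market and every profile, (2) is feasible with $g=\gamma$. Moreover:*

*(i) Under the localized payment rule, every coalition $S\subset A$, with any true valuations and any bids, satisfies*

$$
\Pi_S\ \le\ \min\big\{\gamma\,V(\mathcal B_{-S}),\ \ 2\sigma(A\setminus S),\ \ (1+\gamma)\,\epsilon^*(\mathcal B)\big\}. \tag{3}
$$

*The middle term applies to link-wise markets, and the other two apply to all markets.*

*(ii) The localized payment rule is individually rational and strongly budget balanced.*

The proof needs three lemmas. The first relates the premium of a coalition to the excess of its complement. It is essentially the calculation used in [2, 4].

**Lemma 1.** *Under any strongly budget balanced rule, $\Pi_S\le V(T)-\bar u(T)$ for $T=A\setminus S$. Equality holds if $S$ bids truthfully.*

*Proof.* Since $\bar u(S)=b_A(\chi^*)-\bar u(T)$, we have

$$
\sum_{a\in S}u_a=v_S(\chi^*)+b_T(\chi^*)-\bar u(T)\le V(\mathcal V_S\cup\mathcal B_T)-\bar u(T).
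$$

If $S$ is truthful, then $\chi^*$ attains the maximum on the right. ∎

Call $x\in\mathbb R^A$ a *cover* if $x(T)\ge V(T)$ for all $T$. Covers are nonnegative, so a *minimum cover*, which minimizes $x(A)$, exists. The second lemma builds a cover by repeatedly applying the least core to the value that remains unpaid.

**Lemma 2.** *For every profile and every $y\in\mathbb R^A_+$, there is a cover $x\ge y$ with $x(A)\le y(A)+m(y)/(1-\gamma)$.*

*Proof.* Call an area $a$ active under $\chi$ if $\chi_{E_a}\ne\chi'_{E_a}$. Form a new profile by subtracting the fixed charge $y_a$ from $b_a$ whenever $a$ is active. Its coalition values are

$$
V^y(T)=\max_{T'\subseteq T}\{V(T')-y(T')\}.
$$

Indeed, an allocation feasible for $T$ in (1) is also feasible for its set $T'\subseteq T$ of active areas, which gives "$\le$". Conversely, an optimal allocation for $T'$ incurs charges of at most $y(T')$. This gives "$\ge$" and shows that the maxima are attained.

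In particular, $V^y(A)=m(y)$. Let $z$ be in the least core of the new profile. Then $z\ge0$ and $z(A)=m(y)$. By Definition 2, for every $T$,

$$
V(T)-y(T)-z(T)\le V^y(T)-z(T)\le\gamma\, m(y).
$$

Thus $m(y+z)\le\gamma\, m(y)$. Repeat this step starting from $y+z$. The total amount added is at most $m(y)\sum_{j\ge0}\gamma^j$, so the vectors increase to a limit $x$ with the stated total. By continuity, $m(x)=0$. ∎

The third lemma shows that a minimum cover obeys a similar bound on every region, up to a boundary term. We state it for a *grid profile* in a link-wise market. This means that there are finite sets $\mathbb Y_e\subseteq\mathbb S_e$ containing $\chi'_e$ such that each $b_a$ has domain $\prod_{e\in E_a}\mathbb Y_e$. For such a profile, all allocations, including those in the definition of $d_{a,e}$, are taken in $\prod_e\mathbb Y_e$. Fix an optimal allocation $\chi^*$, and define

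$$
c_{a,e}=\max_{s\in\mathbb Y_e}\{d_{a,e}(\chi^*_e,s)+d_{a,e}(s,\chi'_e)\},\qquad c(T)=\sum_{a\in T}\ \sum_{e\in E_a\cap E_T}c_{a,e},
$$

$$
f(R)=b_R(\chi^*)+c(A\setminus R).
$$

**Lemma 3.** *Let $x$ be a minimum cover of a grid profile. For all $y\in\mathbb R_+^A$ and $R\subseteq A$,*

$$
(1-\gamma)x(R)+\gamma\, y(R)\ \le\ f(R)+m(y)+y(A)-V(A).
$$

*Proof.* Let $Q=A\setminus R$. For $e\in E_R$, write $d_e=d_{q,e}$, where $q$ is the end of $e$ in $Q$. For $r\in R$, let $\hat b_r$ be obtained by maximizing

$$
b_r(\chi)+\sum_{e\in E_r\cap E_R}d_e(\chi_e,\chi'_e)
$$

over the coordinates in $E_r\cap E_R$. The function $\hat b_r$ depends only on links in $E^R$. For $T\subseteq R$, let $\hat V(T)$ be the maximum of $\sum_{r\in T}\hat b_r(\chi)$ over allocations that are at default outside $E^T$. Set

$$
\hat m=\max_{T\subseteq R}\{\hat V(T)-y(T)\}.
$$

*Step 1: replacing the cover on $R$.* Let $T\subseteq A$, and let $\chi$ be optimal for $T$. Every link of $E_R$ that is not at default joins $T\cap Q$ to $T\cap R$. Resetting these links one at a time gives

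$$
b_{T\cap Q}(\chi)\le V(T\cap Q)+\sum_{r\in T\cap R}\ \sum_{e\in E_r\cap E_R}d_e(\chi_e,\chi'_e).
$$

Adding $b_{T\cap R}(\chi)$ yields $V(T)\le V(T\cap Q)+\hat V(T\cap R)$.

Now suppose that $\hat x\in\mathbb R^R$ satisfies $\hat x(T)\ge\hat V(T)$ for all $T\subseteq R$. The vector equal to $x$ on $Q$ and to $\hat x$ on $R$ is then a cover. Minimality of $x$ gives $x(R)\le\hat x(R)$.

*Step 2: constructing a replacement.* Let $\beta_r=\hat b_r(\chi')$. Consider the auxiliary grid profile in which each $r\in R$ bids $\hat b_r-\beta_r$ and each area of $Q$ bids zero. Its value for a coalition $T$ is $\hat V(T\cap R)-\beta(T\cap R)$.

Define $y'_r=\max\{y_r-\beta_r,0\}$ on $R$, and $y'=0$ on $Q$. Let $\tilde m$ be the maximum excess of $y'$ in the auxiliary profile. Put

$$
P=\{r\in R\mid\beta_r>y_r\},\qquad \delta=\beta(P)-y(P)\ge0 .
$$

Then $\beta(T)+y'(T)=y(T)+\delta$ whenever $P\subseteq T\subseteq R$. The auxiliary coalition values are nondecreasing and $y'$ vanishes on $P$, so $\tilde m$ is attained at such a set $T$. Hence $\tilde m\le\hat m-\delta$.

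Apply Lemma 2 to the auxiliary profile and $y'$. Restricting the resulting cover to $R$ and adding $\beta$ gives a vector $\hat x$ as in Step 1. Therefore

$$
x(R)\le y(R)+\delta+\frac{\hat m-\delta}{1-\gamma}\le y(R)+\frac{\hat m}{1-\gamma}. \tag{4}
$$

*Step 3: bounding $\hat m$.* Let $T\subseteq R$ attain $\hat m$. Define an allocation $\chi$ as follows.

- On $E^Q$, use $\chi^*$.
- On $E^T$, use a maximizer for $\hat V(T)$.
- On $E_r\cap E_R$, for $r\in T$, use the corresponding maximizer in the definition of $\hat b_r$.
- On all other links, use the default.

These choices are consistent, since a link in $E_R$ has only one end in $R$. The allocation is feasible for $Q\cup T$, and

$$
b_Q(\chi)\ge b_Q(\chi^*)-\sum_{e\in E_R}d_e(\chi^*_e,\chi_e),\qquad
b_T(\chi)=\hat V(T)-\sum_{e\in E_R}d_e(\chi_e,\chi'_e).
$$

It follows that

$$
V(Q\cup T)\ge\hat V(T)+b_Q(\chi^*)-c(Q)=\hat V(T)+V(A)-f(R).
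$$

We also have $V(Q\cup T)\le y(Q)+y(T)+m(y)$. Together these give

$$
\hat m\le f(R)+m(y)+y(Q)-V(A).
$$

By (4), $(1-\gamma)x(R)+\gamma y(R)\le y(R)+\hat m$, and the lemma follows. ∎

*Proof of Theorem 1.* Let $x$ be a minimum cover and $y$ a least core point. Set

$$
\ell=(1-\gamma)x,\qquad w=(1-\gamma)x+\gamma y .
$$

Since $y\ge0$, we have $w\ge\ell$. We look for a vector $\bar u$ with

$$
\bar u(A)=V(A),\qquad \bar u\ge\ell,\qquad\sum_{a\in A}\max\{w_a-\bar u_a,0\}\le\epsilon^*. \tag{5}
$$

Any such vector satisfies $\bar u(T)\ge(1-\gamma)V(T)$. It also satisfies

$$
\bar u(T)\ge w(T)-\epsilon^*\ge(1-\gamma)V(T)+\gamma\big(V(T)-\epsilon^*\big)-\epsilon^*=V(T)-(1+\gamma)\epsilon^*.
$$

These are the first and third bounds in (2) with $g=\gamma$.

*Markets that are not link-wise.* Applying Lemma 2 to $0$ and to $y$, and using $x(A)\ge V(A)$, we get

$$
\ell(A)\le V(A)\le w(A)\le V(A)+\epsilon^*.
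$$

A point of the segment from $\ell$ to $w$ with total $V(A)$ satisfies (5). This proves feasibility.

*Link-wise markets.* We first reduce to a grid profile. Choose a maximizer of (1) for each coalition, taking $\chi^*$ for $A$. Let $\mathbb Y_e$ consist of $\chi'_e$ and the $e$-th coordinates of these maximizers. Restrict the bids to this grid, and replace any value $-\infty$ on the grid by one constant smaller than $-\sum_a\sup b_a$. All coalition values are unchanged, $\chi^*$ remains optimal, and no $d_{a,e}(s,t)$ increases. It thus suffices to treat the grid profile.

The function $f$ is submodular, since it is an additive function plus a directed cut function with nonnegative weights. Moreover, $f(\emptyset)=0$ and $f(A)=V(A)$. Let

$$
F=\{z\in\mathbb R^A\mid z(R)\le f(R)\ \ \forall R\subseteq A\}.
$$

Apply Lemma 3 to $0$, where $m(0)=V(A)$, and then to $y$. This gives

$$
\ell\in F,\qquad w(R)\le f(R)+\epsilon^*\quad\forall R\subseteq A. \tag{6}
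$$

We now use the standard tight set argument for submodular polyhedra [12]. For $z\in F$, call $R$ tight if $z(R)=f(R)$. By submodularity, a union of tight sets is tight.

Choose $z\in F$ with $\ell\le z\le w$ and $z(A)$ maximal. Let $R_0$ be the union of its tight sets. Outside $R_0$ we have $z_a=w_a$, since otherwise $z_a$ could be raised. By (6),

$$
\sum_{a\in A}(w_a-z_a)=w(R_0)-f(R_0)\le\epsilon^*.
$$

Next, choose $\bar u\in F$ with $\bar u\ge z$ and $\bar u(A)$ maximal. Every area lies in a set that is tight for $\bar u$, so $A$ is tight. Hence $\bar u$ satisfies (5).

It remains to check the second bound in (2). Fix $T$. From $\bar u(A\setminus T)\le f(A\setminus T)$, we obtain $\bar u(T)\ge b_T(\chi^*)-c(T)$.

Let $\chi$ agree with an optimal allocation for $T$ on $E^T$, and with $\chi^*$ elsewhere. Areas outside $T$ have the same bid values at $\chi$ and $\chi^*$. Optimality of $\chi^*$ therefore gives

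$$
b_T(\chi^*)\ge b_T(\chi)\ge V(T)-\sum_{a\in T}\ \sum_{e\in E_a\cap E_T}d_{a,e}(\chi'_e,\chi^*_e).
$$

By Definition 3, $d_{a,e}(\chi'_e,\chi^*_e)+c_{a,e}\le2\sigma_{a,e}$. Thus $V(T)-\bar u(T)\le2\sigma(T)$, which proves feasibility.

In both cases, the optimal value of (2) is at most $\gamma$, so part (i) follows from Lemma 1. For part (ii), the equality in (2) is strong budget balance, and the constraint for $T=\{a\}$ gives $-\bar u_a\le gV(\{a\})=0$. ∎

We can now compare (3) with [2, Theorem 1].

- If all profiles with $V(\mathcal B)\le M$ are admissible, scaling shows that the best $\bar\epsilon$ is $\gamma M$. The first term of (3) then equals $\bar\epsilon\,V(\mathcal B_{-S})/M\le\bar\epsilon$.
- If bids are unrestricted and $\gamma>0$, then $\bar\epsilon=\infty$. The first term still gives a finite bound that holds for all bids of $S$.
- For any other class of admissible profiles, the third term is at most $(1+\gamma)\bar\epsilon$. Here our bound can exceed $\bar\epsilon$, but by a factor below two.

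Known results make $\gamma$ explicit in link-wise markets, where $V$ is superadditive and additive over the connected components of a coalition. On a tree, $\gamma=0$ by [7]. On a graph of treewidth $k$, [8] provides a cover of total at most $(k+1)V(A)$. Scaling this cover to total $V(A)$ gives $\gamma\le k/(k+1)$.

The boundary term also limits what a coalition gains over bidding truthfully in the same mechanism.

**Corollary 1.** *Consider the localized payment rule in a link-wise market. Suppose the bids outside $S$ are finite on $\mathbb S$ and $L$-Lipschitz in each coordinate. Then $\Pi_S\le2L|E_S|$ for all bids of $S$. If the true valuations of $S$ satisfy the same assumption, no joint misreport raises the total utility of $S$ by more than $6L|E_S|$.*

*Proof.* The first claim follows from (3). For the second, let $V$ refer to the profile $\mathcal V_S\cup\mathcal B_{-S}$. Resetting the links of $E_S$ in an optimal allocation gives

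$$
V(A)-V(A\setminus S)\le V(S)+2L|E_S|.
$$

By the first claim, any misreport therefore yields at most $V(S)+4L|E_S|$. By (2), truthful bidding yields at least $V(S)-2L|E_S|$. ∎

The next result shows that the constants in Theorem 1 cannot be improved, and that its guarantees cannot be obtained within the least core.

**Theorem 2.** *Consider strongly budget balanced payment rules for the efficient allocation.*

*(i) In every market, a rule that guarantees $\Pi_S\le gV(\mathcal B_{-S})$ with a constant $g\ge 0$ must have $g\ge\gamma$.*

*(ii) For every $\alpha\in[0,2)$, there are a market with $\mathbb S=\{0,1\}^E$ and a truthful profile at which every individually rational rule has $\Pi_S>\alpha\,\sigma(A\setminus S)$ for some $S$.*

*(iii) For every $\alpha\in[0,2)$, there are a link-wise market and a truthful profile with the following property. Every rule that has $\Pi_S\le0$ whenever $\sigma(A\setminus S)=0$ has $\Pi_{S'}>\alpha\,\epsilon^*(\mathcal B)$ for some $S'$.*

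*(iv) There are a link-wise market, a profile, and a coalition $S$ with zero true valuations and $\sigma(A\setminus S)=0$, for which every least core selecting rule gives $\Pi_S=V(\mathcal B_{-S})>0$.*

For part (i), apply Lemma 1 at truthful profiles. Every excess is then at most $gV(A)$, so $\epsilon^*\le gV(A)$ for every profile, and $\gamma\le g$. Part (ii) is proved in Appendix A, and parts (iii) and (iv) in Appendix B. The latter also shows that the boundary guarantee can fail when $\mathbb S$ couples different links.

## 3. An illustrative case study

We first revisit the triangle in [2, Section 3], where $\mathbb S=\{0,0.1,\dots,0.4\}^E$ and $\chi'=0$. The valuations given there yield

$$
V(\{a_1,a_2\})=0.996,\quad V(\{a_1,a_3\})=0.822,\quad V(\{a_2,a_3\})=0.75792,\quad V(A)=1.10136 .
$$

Under strong budget balance, the excesses of the three pairs sum to $0.3732$, and $\epsilon^*=0.1244$. At the optimum of (2), the third bound is active for $\{a_1,a_2\}$ and the first is active for the other two pairs. This gives $g\approx0.146$ and the rounded values below.

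| Rule | $p_{a_1}$ | $u_{a_1}$ | $p_{a_2}$ | $u_{a_2}$ | $p_{a_3}$ | $u_{a_3}$ |
|---|---|---|---|---|---|---|
| Min-max least core [2] | −0.278 | 0.468 | 0.139 | 0.404 | 0.139 | 0.230 |
| Localized | −0.264 | 0.454 | 0.144 | 0.399 | 0.121 | 0.248 |

The two rules are close on this small instance. For three areas, equal division gives $\gamma\le1/3$. Thus, with the others truthful, area $a_1$ has a premium of at most $0.253$ whatever it bids. The estimate $\bar\epsilon=0.159$ in [2] is smaller, but it comes from sampling a bounded parametric family of bids.

The guarantees separate on larger networks. Join $k$ triangles in a row by links that enter no bid, keeping all degrees at most three. Let $\mathbb S=[0,1]^E$ and $\chi'=0$. Each area bids $\frac12|\chi_e-\chi_{e'}|$, where $e,e'$ are its two triangle links. Then $V(A)=k$, and every coalition containing two areas of each triangle also has value $k$. Averaging over these coalitions gives $\epsilon^*\ge k/3$. The bound of [2] is therefore at least $|A|/9$, even for a single area. Corollary 1 bounds the premium of a single area by $3$, for every $k$ and every bid it may submit.

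In summary, one individually rational and strongly budget balanced rule attains the optimal proportional bound on group manipulation, stays within a factor of two of the least core value, and attains the optimal boundary constant for link-wise markets. The program (2) has exponentially many constraints, and we make no claim about solving it in polynomial time.

## Appendix A. Proof of Theorem 2(ii)

In this construction, overlapping sets each select one of their own elements and are penalized for disagreeing. That idea comes from the constrained agreement problem in [13]. We add areas that must be compensated for a cost, which brings individual rationality into play.

*The market.* Fix an integer $n\ge2$, and set

$$
k=n^2,\qquad \theta=k-n,\qquad \eta=32/n,\qquad N=\binom{2k-1}{k}.
$$

Throughout, $U$ ranges over the $k$-subsets and $W$ over the $(k-1)$-subsets of $\{1,\dots,2k-1\}$. There are $N$ sets of each kind, and each $W$ lies in $k$ sets $U$.

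There is one area for each $U$. There is also one area, called a hub, for each pair $(W,Z)$ with $Z\subseteq W$. Link $U$ to $(W,Z)$ whenever $W\subset U$. Let $\mathbb S=\{0,1\}^E$ and $\chi'=0$.

The domain of a hub has two points: all its links at $0$ (off), or all at $1$ (on). The hub $(W,W)$ bids $-\theta$ when on. All other hub bids are zero. Define the weights $\omega_{W,Z}=\eta\,2^{1-k}+\mathbf 1[Z=W]$, whose sum over $Z$ is $1+\eta$. Area $U$ bids

$$
b_U(\chi)=\beta-\min_{i\in U}\ \sum_{W\subset U}\ \sum_{Z\subseteq W}\omega_{W,Z}\,\big|\chi_{U,(W,Z)}-\mathbf 1[i\in Z]\big|,
$$

where $\beta=(k-1)(1+\eta/2)$, so that $b_U(0)=0$. Its stake in the link to $(W,Z)$ is at most $\omega_{W,Z}$.

*The value of the market.* We claim that

$$
V(A)\le N(\beta-\theta-1). \tag{7}
$$

Fix an allocation in the declared domains, and let $\lambda(U)\in U$ attain the minimum in $b_U$. Say that $U\supset W$ *mismatches* the hub $(W,Z)$ if the hub's state differs from $\mathbf 1[\lambda(U)\in Z]$. Let $h_W$ count the sets $U\supset W$ with $\lambda(U)\notin W$. Each $U$ is counted for exactly one $W$, so $\sum_Wh_W=N$.

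The total bid value is $N\beta-C_1-C_2$. Here $C_1$ consists of the costs $\theta$ and one unit for each mismatch at a hub $(W,W)$. The term $C_2$ consists of $\eta2^{1-k}$ for each mismatch at any hub.

The hub $(W,W)$ contributes $\theta+h_W$ to $C_1$ when on. When off, it contributes $k-h_W=\theta+h_W-(2h_W-n)$. Every integer $h\ge0$ satisfies

$$
\max\{2h-n,0\}\le 2h(h-1)/n.
$$

This is immediate for $h\le1$, and for $h\ge 2$ it follows from $2h-n\le h^2/n$. Writing $H=\sum_Wh_W(h_W-1)$, we obtain

$$
C_1\ge N(\theta+1)-2H/n. \tag{8}
$$

To bound $C_2$, let $D_W$ count the ordered pairs $(U,U')$ of supersets of $W$ with $\lambda(U)\in W$ and $\lambda(U')\ne\lambda(U)$. For such a pair and a uniformly random $Z\subseteq W$, exactly one of $U,U'$ mismatches $(W,Z)$ with probability $1/2$. A hub with $p$ mismatches has $2p(k-p)\le2kp$ ordered pairs with exactly one mismatch. The average of $p$ over $Z$ is thus at least $D_W/(4k)$, and

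$$
C_2\ge\frac{\eta}{4k}\sum_WD_W .
$$

Now consider the quadruples $(W,i,j,r)$ in which $r\in W$, the elements $i,j\notin W$ are distinct, $\lambda(W\cup\{i\})=i$, and $\lambda(W\cup\{j\})=j$. There are $(k-1)H$ of them. For each, put

$$
U=W\cup\{i\},\qquad W'=U\setminus\{r\},\qquad U'=W'\cup\{j\}.
$$

Exchanging $i$ and $j$ leaves $U'$ unchanged, so at least half of the quadruples have $\lambda(U')\ne i$. For these, the pair $(U,U')$ is counted in $D_{W'}$. The triple $(W',U,U')$ determines the quadruple, through $i=\lambda(U)$, $W=U\setminus\{i\}$, $\{r\}=U\setminus W'$ and $\{j\}=U'\setminus W'$. Hence $\sum_WD_W\ge(k-1)H/2$, and

$$
C_2\ge\frac{\eta(k-1)}{8k}H\ge\frac{\eta}{16}H=\frac{2H}{n}.
$$

Adding this to (8) proves (7).

*The coalitions.* For each element $i$, let $T_i$ consist of the areas $U\ni i$ and the hubs $(W,Z)$ with $i\in W$. All neighbors of these hubs belong to $T_i$. The coalition can therefore switch on exactly the hubs with $i\in Z$, and then each $U\ni i$ has bid value $\beta$. Summing over $i$,

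$$
\sum_iV(T_i)\ge N\big(k\beta-(k-1)\theta\big).
$$

The links leaving $T_i$ join an area $U\ni i$ to the hubs $(U\setminus\{i\},Z)$. Thus $\sum_i\sigma(T_i)\le Nk(1+\eta)$.

Each area lies in at most $k$ of the coalitions $T_i$. Individual rationality and strong budget balance give $\sum_i\bar u(T_i)\le kV(A)$. By (7),

$$
\sum_i\big(V(T_i)-\bar u(T_i)\big)\ge N(\theta+k)=Nk\,(2-1/n).
$$

Choose $n$ so large that $2-1/n>\alpha(1+32/n)$. Then $V(T_i)-\bar u(T_i)>\alpha\,\sigma(T_i)$ for some $i$. Take the bids as the true valuations and apply Lemma 1 with $S=A\setminus T_i$. ∎

## Appendix B. The limitations of the least core and of coupled constraints

*Proof of Theorem 2(iii) and (iv).* Fix $n\ge4$. The network consists of complete graphs on two sets $A_1$ and $A_2$, joined by one bridge. Let $\mathbb S=[0,1]^E$ and $\chi'=0$. No bid or domain depends on the bridge, so $\sigma(A_2)=0$. Each part has $n$ distinguished subsets of size $n-1$, called projects.

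- The set $A_1$ has $n$ areas. Its projects are all its subsets of size $n-1$, and each is worth $n$.
- The areas of $A_2$ are the two-element subsets of $\{1,\dots,n\}$. Its $i$-th project consists of the areas containing $i$, and is worth $1$.

Give each project $P$ its own number $s_P\in(0,1]$. Apart from the bridge coordinate, the domain of an area $a$ consists of the default and one point for each project $P\ni a$. At that point, the links from $a$ to other members of $P$ equal $s_P$, and its remaining links equal $0$. The bid there is the worth of $P$ divided by $n-1$.

If one member uses the point of $P$, all members must. Any two projects in the same part intersect, so at most one per part is carried out. Hence

$$
V(T)=n\cdot\mathbf 1[T\text{ contains a project of }A_1]+\mathbf 1[T\text{ contains a project of }A_2].
$$

Let $\bar u(A)=V(A)=n+1$, and write $\bar u(A_1)=n+\Delta$ and $\bar u(A_2)=1-\Delta$. Average the excess over all unions of one project from each part. An area of $A_1$ lies in a fraction $1-1/n$ of these unions, and an area of $A_2$ in a fraction $2/n$. Some union therefore has excess at least

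$$
n+1-\Big(1-\frac1n\Big)(n+\Delta)-\frac2n(1-\Delta)=2-\frac2n-\Big(1-\frac3n\Big)\Delta. \tag{9}
$$

The vector equal to $1+1/n$ on $A_1$ and to zero on $A_2$ has maximum excess $1+1/n$. This is the value of (9) at $\Delta=1$. Least core points are nonnegative, so they have $\Delta\le1$, and (9) is strictly decreasing in $\Delta$. It follows that $\epsilon^*=1+1/n$, and that every least core point has $\Delta=1$.

For (iii), take the bids as the true valuations. By Lemma 1, the requirement $\Pi_{A_1}\le0$ forces $\Delta\le0$. By (9) and Lemma 1, some coalition then has premium at least

$$
2-\frac2n=\frac{2(n-1)}{n+1}\,\epsilon^*.
$$

This exceeds $\alpha\epsilon^*$ for large $n$.

For (iv), let $S=A_1$ have identically zero true valuations and submit the bids above. Its VCG utility is zero. Under any least core selecting rule, its total payment is $b_S(\chi^*)-\bar u(S)=n-(n+1)=-1$. Thus $\Pi_S=1=V(\mathcal B_{-S})$: the coalition collects the entire surplus of $A_2$. Under the localized payment rule, $\Pi_S\le0$. ∎

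*Coupled constraints.* Consider a path on four areas with links $e_1,e_2,e_3$, default $\chi'=0$, and

$$
\mathbb S=\{\chi\in\{0,1\}^3\mid\chi_{e_1}+\chi_{e_3}\le1\}.
$$

The two ends of $e_1$ each have valuation $\chi_{e_1}/2$, and the two ends of $e_3$ each have valuation $\chi_{e_3}/2$. Both pairs have value $1$, and so does the whole market. Under truthful bids and any strongly budget balanced rule, one pair has excess at least $1/2$. By Lemma 1, the other pair has premium at least $1/2$, although no bid depends on the link between them. The link-wise assumption for the middle term of (3) therefore cannot simply be dropped.
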